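# Minimax Rates for Multiclass Probability Estimation from Weighted Truncated-Loss Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Class probabilities can be recovered from hard classifiers trained with different class weights. Wu, Zhang and Liu (2010) gave a consistency theorem for this approach with truncated large-margin losses. Their theorem has no rate, and their grid of weights is exponentially large in the number of classes $K$. We prove a finite-sample oracle inequality that holds for every bounded kernel and every distribution, with constants free of $K$. It requires no margin, entropy or positivity condition. With approximation exponent $b\in(0,1]$ and sample size $n$, the squared 1-norm error is of order $(K/n)^{2b/(b+2)}$ up to logarithms, and a lower bound shows that this is optimal in both $n$ and $K$. The estimator is a vote among $n$ randomly weighted classifiers. With a dyadic kernel, it attains the minimax rate up to logarithms for Hölder smoothness at most one, in polynomial time. For fixed $K$ and probabilities bounded away from zero, we obtain the same exponents for the original indirect scheme.

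**Key Words and Phrases:** minimax rate, multicategory classification, oracle inequality, probability estimation, SVM, truncated hinge loss.

## 1 Introduction

Many classification problems call for the probability of each label as well as the most likely label. Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\{1,\dots,K\}$. We wish to estimate the vector $p(x)$ with entries $p_k(x)=P(Y=k\mid X=x)$. It takes values in the probability simplex $A_K$.

The usual estimators fit $p$ directly, by likelihood or local averaging, and much is known about their rates; see, for example, Bos and Schmidt-Hieber (2021) and Li, Neykov and Balakrishnan (2021). Wang, Shen and Liu (2008) took another route for $K=2$. They trained large-margin classifiers under a range of class weights and located the weight at which the predicted label changes. Wu, Zhang and Liu (2010), hereafter WZL, extended this to $K\ge3$ with the truncated losses of Wu and Liu (2007). Their Theorem 2 asserts consistency as the penalty parameter $\lambda$ and the grid size tend to zero. Its proof replaces the empirical problem by the population problem, so it specifies neither the function space nor the admissible speed of $\lambda$, and it gives no error bound.

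Later work has mainly reduced the computation. Wang, Zhang and Wu (2019) and Zeng and Zhang (2022) split the problem into binary ones and give consistency results. Xu and Wang (2012) use quantile regression and obtain rates under approximation, risk-conversion and entropy assumptions, in the manner of Wang et al. (2008). In their three-class example, the bound on the 1-norm error is $n^{-1/9}(\log n)^{2/9}$. To our knowledge, no multiclass estimator in this line has been shown to attain a minimax rate.

Our main result, Theorem 2, states that up to logarithmic factors
$$
E\|\hat p(X)-p(X)\|_1^2\ \lesssim\ K\bar a(\lambda)+K\lambda+\frac1{(n\lambda)^2}+\frac KM .
$$
Here $\bar a(\lambda)$ is the regularized approximation error averaged over the weights, and $M$ is the number of classifiers. The essential feature is the square in the third term, since the standard kernel bound without an entropy condition has $1/(n\lambda)$ in that position. Theorems 3 and 4 give matching lower bounds. In the example of Xu and Wang, our bound on the 1-norm error is $n^{-1/3}$ up to logarithms.

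Two facts produce the square. First, truncation penalizes undecided predictions, so the harmful noise is confined to a set of observations with a short description. Second, averaging over the weights supplies a margin condition in the sense of Tsybakov (2004), whatever the distribution.

Section 2 treats a single weighted classifier. Section 3 presents the estimators and the main theorems. Section 4 deals with computation and tuning, and Section 5 concludes. All proofs are in the appendix.

## 2 Weighted Classification and Excess Risk

### 2.1 Weighted Binary Classification

For $K=2$, each weighted Bayes rule compares $p_1(x)$ with a threshold. Langford and Zadrozny (2005) showed that the squared error of the fraction of classifiers voting for class 1 is bounded by a multiple of their average excess risk. For the hinge loss and a bounded kernel, the expected excess risk is at most the regularized approximation error plus $O(1/(n\lambda))$ (Bousquet and Elisseeff, 2002).

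If the approximation error is $O(\lambda^b)$, these two results give squared error $n^{-b/(b+1)}$, which is $n^{-1/2}$ for $b=1$. Under the corresponding assumption for a truncated loss we shall obtain $n^{-2b/(b+2)}$, which is $n^{-2/3}$ for $b=1$.

### 2.2 Weighted Multiclass Classification

From now on $K\ge3$, $n\ge2$ and $\Lambda=\log(nK)$.

**Definition 1.** Let $\ell:\mathbb R\to\mathbb R$ be convex, non-increasing and bounded below, with $\ell(0)>\ell(\infty)$. For $s\le0$, the truncated loss $\ell_{T_s}=\min\{\ell,\ell(s)\}$ is *admissible* if
$$
\ell(0)-\ell(\infty)\ge(K-1)\{\ell(s)-\ell(0)\}. \tag{1}
$$

This is the truncation condition of WZL. Equality is allowed, so the definition covers their minimal truncations of the hinge, exponential and logistic losses. For the hinge loss it reads $-1/(K-1)\le s\le0$. We assume (1) throughout and rescale the loss to $1-g$, where
$$
g(u)=\frac{\ell(s)-\ell_{T_s}(u)}{\ell(s)-\ell(\infty)} .
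$$
The function $g$ is non-decreasing, vanishes on $(-\infty,s]$, is concave on $[s,\infty)$, tends to 1, and satisfies $g(0)\le1/K$. Since (1) bounds $s$ from below, $g$ has a Lipschitz constant $L\ge1$ depending only on $\ell$.

Let $R$ be a measurable kernel with $R(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. For $f\in\mathcal H^K$, put $\|f\|^2=\sum_k\|f_k\|_{\mathcal H}^2$ and $u_y(f,x)=f_y(x)-\max_{k\ne y}f_k(x)$. Given weights $\pi\in[0,1]^K$, let $\hat f^\pi$ be a measurably chosen minimizer of
$$
\frac1n\sum_{i=1}^n\pi_{y_i}\{1-g(u_{y_i}(f,x_i))\}+\lambda\|f\|^2, \tag{2}
$$
and let $\hat\phi_\pi(x)=\arg\max_k\hat f_k^\pi(x)$. Ties are always resolved in favor of the smallest index.

A minimizer automatically satisfies $\sum_kf_k=0$, because centering preserves the margins and reduces the norm. Intercepts are included through a constant term in the kernel, and so are penalized.

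For $p\in A_K$, define the weighted Bayes label, its lead over the other labels, and a variance term:
$$
\phi_\pi(p)=\arg\max_k\pi_kp_k,\qquad
m_\pi(p)=\max_k\pi_kp_k-\max_{k\ne\phi_\pi(p)}\pi_kp_k,\qquad
V_\pi(p)=\sum_k\pi_k^2p_k .
$$
The conditional excess risk and the approximation error are
$$
\bar\Gamma_f(x)=\max_k\pi_kp_k(x)-\sum_k\pi_kp_k(x)\,g(u_k(f,x)),\qquad
a_\pi(\lambda)=\inf_{f\in\mathcal H^K}\{E\bar\Gamma_f(X)+\lambda\|f\|^2\}.
$$

The next proposition is a quantitative form of weighted Fisher consistency. It applies to wrong predictions and also to correct predictions with small margin.

**Proposition 1.** *Let $\eta=1/(18L)$ and $k^*=\phi_\pi(p(x))$. Then $\bar\Gamma_f(x)\ge0$. If $u_{k^*}(f,x)\le|s|+3\eta$, then $\bar\Gamma_f(x)\ge m_\pi(p(x))/6$.*

In what follows, $X$ is a test point independent of the training sample, and $E$ averages over all sources of randomness.

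**Theorem 1.** *There is a constant $C_0$, depending only on $\ell$, with the following property. If $\delta=C_0\Lambda^3/(n\lambda)\le1/2$, then for every fixed $\pi\in[0,1]^K$,*
$$
E\big[m_\pi(p(X))\,I\{\hat\phi_\pi(X)\ne\phi_\pi(p(X))\}\big]
\le36a_\pi(\lambda)+19\lambda+3E\big(\delta V_\pi(p(X))-m_\pi(p(X))\big)_+ .
$$

Only points at which two weighted probabilities are nearly tied contribute to the last term. Earlier fast rates for nonconvex margin losses (Shen et al., 2003; Shen and Wang, 2007) rely on low-noise or variance conditions together with entropy bounds. Theorem 1 assumes neither.

**Remark 1.** The proof uses only one property of $\hat f^\pi$: its expected objective value (2) exceeds the weighted Bayes risk $E[\pi_YI\{Y\ne\phi_\pi(p(X))\}]$ by at most $a_\pi(\lambda)$. For any other estimator, the theorem holds with $a_\pi(\lambda)$ replaced by an upper bound on that difference.

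## 3 Methodology

### 3.1 Voting Scheme for Probability Recovery

WZL call the weight vector proportional to $(1/q_1,\dots,1/q_K)$ the border weight of $q\in A_K$. We use the border weight of a uniformly distributed $q$, with a particular scaling. Let $\xi_1,\dots,\xi_K$ be independent standard exponential variables, and let $\nu$ be the law of
$$
\pi_k=c/\xi_k,\qquad c=\min\{1/K,\xi_1,\dots,\xi_K\}. \tag{3}
$$

**Voting Scheme:**

1. Draw $\pi^1,\dots,\pi^M$ from $\nu$, independently of each other and of the data.
2. Solve (2) for each of these weights with a common $\lambda$.
3. Set $\hat p_k(x)=M^{-1}\sum_{j=1}^MI\{\hat\phi_{\pi^j}(x)=k\}$.

To describe the properties of $\nu$, put
$$
D(p,q)=\sum_k\frac{(p_k-q_k)^2}{\max(q_k,1/K)} .
$$
We have $\|p-q\|_1^2/2\le D(p,q)\le K\|p-q\|_2^2$, where the first inequality is Cauchy–Schwarz.

**Proposition 2.** *Let $\pi\sim\nu$ and $p,q\in A_K$. With a universal constant $C$:*

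*(a) $P\{\phi_\pi(p)=k\}=p_k$ and $P\{\phi_\pi(p)\ne\phi_\pi(q)\}\le\|p-q\|_1$.*

*(b) $P\{Km_\pi(p)\le t\}\le Ct\log(e/t)$ for $0<t\le1$.*

*(c) $KE(\delta V_\pi(p)-m_\pi(p))_+\le31\delta^2$ for $0<\delta\le1/2$.*

*(d) $KE[\max_k\pi_kp_k-\pi_{\phi_\pi(q)}p_{\phi_\pi(q)}]\le2D(p,q)$.*

Part (a) is known. It consists of the Gumbel-max identity (see Yellott, 1977) and the separation bound for exponential clocks (see Buchbinder, Naor and Schwartz, 2013). Parts (b)–(d) depend on the scaling in (3) and yield the correct dependence on $K$.

### 3.2 Indirect Scheme for Probability Estimation

We also analyze the scheme that WZL recommend. Let $1/d_\pi$ be an integer, and let $\mathcal G$ consist of the points of $A_K$ whose coordinates are multiples of $d_\pi$. Let $\mathrm{prop}_k(x)$ be the fraction of $\pi\in\mathcal G$ with $\hat\phi_\pi(x)=k$. Let $h_k(q)$ be the volume fraction of $\{\pi\in A_K:\phi_\pi(q)=k\}$.

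The indirect scheme solves $h(q)=\mathrm{prop}(x)$ for $q$. We take $\tilde p(x)$ to be any measurable minimizer of the continuous function $q\mapsto\|h(q)-\mathrm{prop}(x)\|_1$ on $A_K$. It solves the equation whenever a solution exists.

### 3.3 Theoretical Properties

Write $\bar a(\lambda)=\int a_\pi(\lambda)\,d\nu(\pi)$.

**Theorem 2.** *For every distribution of $(X,Y)$, every kernel as in Section 2.2 and every $\lambda>0$, the voting scheme satisfies*
$$
E\|\hat p(X)-p(X)\|_1^2\le C\rho\log\Big(e+\frac1\rho\Big)+\frac{2K}M,
\qquad
\rho=K\bar a(\lambda)+K\lambda+\Big(\frac{\Lambda^3}{n\lambda}\Big)^2,
$$
*where $C$ depends only on $\ell$. In particular, for fixed $K$ the error tends to zero if $\mathcal H$ is dense in $L_1(P_X)$, $\lambda\to0$, $n\lambda/\log^3n\to\infty$ and $M\to\infty$.*

For a Gaussian kernel on $\mathbb R^d$, the density condition holds for every $P_X$ (Steinwart and Christmann, 2008, Theorem 4.63). The estimator is then universally consistent, even when some class probabilities vanish.

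For $b\in(0,1]$ and $B>0$, let $\mathcal P_b(B)$ be the class of distributions such that $K\bar a(\lambda)\le B(K\lambda)^b$ for all $0<\lambda\le1/K$.

**Theorem 3.** *Let $3\le K\le n$.*

*(a) For any kernel, take $K\lambda=(K\Lambda^3/n)^{2/(b+2)}$ and $M\ge n$. Then, with $C$ depending only on $\ell$ and $B$,*
$$
\sup_{\mathcal P_b(B)}E\|\hat p(X)-p(X)\|_1^2\le C\Lambda^3(K/n)^{2b/(b+2)} .
$$

*(b) Take the truncated hinge loss, $B\ge6$, and the kernel $R(x,x')=(1+I\{x=x'\})/2$ on $\mathbb N$. There is a universal $c_1>0$ such that every estimator $\check p$ satisfies*
$$
\sup_{\mathcal P_b(B)}E\|\check p(X)-p(X)\|_1\ge c_1(K/n)^{b/(b+2)} .
$$

Squaring (b) and applying Jensen's inequality shows that the two bounds agree up to logarithms. In particular, the power of $1/(n\lambda)$ in Theorem 2 cannot be raised.

We next bound $\bar a(\lambda)$ by conditions on $p$ itself. Let $\mathcal X=[0,1)^d$ and $J=\lceil\log_2n\rceil$. The *dyadic kernel* is
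$$
R(x,x')=\frac1{J+1}\sum_vI\{x\in v\}I\{x'\in v\},
$$
where $v$ runs over the half-open dyadic cubes of levels $0,\dots,J$. These cubes form a tree, and $v^-$ denotes the parent of $v$.

**Proposition 3.** *Use the dyadic kernel and the truncated hinge loss. Take a subtree, rooted at $\mathcal X$, whose leaves partition $\mathcal X$. Attach a vector $q_v\in A_K$ to each node, and let $q(x)$ be the vector at the leaf containing $x$. Then*
$$
K\bar a(\lambda)\le2ED(p(X),q(X))+K\lambda(J+1)\Big\{1+2\sum_{v\ne\mathcal X}\|q_v-q_{v^-}\|_1\Big\}.
$$

For $\beta\in(0,1]$, let $\Sigma_\beta(B)$ consist of the distributions, with arbitrary $P_X$, such that
$$
D(p(x),p(x'))\le B^2\|x-x'\|_\infty^{2\beta}\quad\text{for all }x,x'.
$$
For fixed $K$ this is the ordinary Hölder condition, up to the value of $B$. It also holds with $B$ free of $K$ when $p_k\propto\exp(\theta_k)$ and the functions $\theta_k$ are $\beta$-Hölder with a common constant.

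**Theorem 4.** *Let $3\le K\le n$ and $t_n=(K\Lambda^5/n)^{1/(2\beta+d)}$. Use the dyadic kernel, the truncated hinge loss, $\lambda=\Lambda^3/(nt_n^\beta)$ and $M\ge n$. Then*
$$
\sup_{\Sigma_\beta(B)}E\|\hat p(X)-p(X)\|_1^2\le C\Lambda^5(K/n)^{2\beta/(2\beta+d)},
$$
*whereas every estimator $\check p$ satisfies*
$$
\sup_{\Sigma_\beta(B)}E\|\check p(X)-p(X)\|_1\ge c_1(K/n)^{\beta/(2\beta+d)} .
$$
*The positive constants $C$ and $c_1$ depend only on $\beta$, $d$ and $B$.*

The exponent here is the classical one for nonparametric regression. The new point is that recovery from hard truncated-hinge classifiers loses only logarithms, in $K$ as well as in $n$.

**Remark 2.** Proposition 3 also allows jumps. In the example of Xu and Wang (2012), $K=3$, $X$ is uniform on an interval, and $p$ is piecewise constant with two jumps. Rescale the interval to $[0,1)$ and split only the cells that contain a jump. The subtree has at most $4J+1$ nodes, so $\bar a(\lambda)\le C(n^{-1}+\lambda\Lambda^2)$. With $\lambda=n^{-2/3}$ and $M=n$, Theorem 2 gives 1-norm error $n^{-1/3}$ up to logarithms.

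The last theorem concerns the original indirect scheme. Let $\bar a_{\mathcal G}(\lambda)$ be the average of $a_\pi(\lambda)$ over $\mathcal G$.

**Theorem 5.** *Fix $K$.*

*(a) Suppose that $p_k(x)\ge c_0>0$ for all $k$ and $x$. Then, with $C$ depending only on $\ell$, $K$ and $c_0$,*
$$
E\|\tilde p(X)-p(X)\|_1^2\le C\Big\{\bar a_{\mathcal G}(\lambda)+\lambda+\Big(\frac{\Lambda^3}{n\lambda}\Big)^2+d_\pi^2\Big\}.
$$
*If $d_\pi\le n^{-1/3}$, the upper bound of Theorem 4 holds for $\tilde p$ over such distributions, with a constant that also depends on $K$ and $c_0$.*

*(b) Suppose only that $\min_kp_k(X)>0$ almost surely and that $\mathcal H$ is dense in $L_1(P_X)$. Then $E\|\tilde p(X)-p(X)\|_1^2\to0$ if $\lambda\to0$, $n\lambda/\log^3n\to\infty$ and $d_\pi\to0$.*

The lower bound of Theorem 4 uses only distributions with $p_k\ge1/(2K)$. Hence the Hölder rate in (a) is also optimal up to logarithms when $c_0\le1/(2K)$.

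## 4 Computation Algorithms

### 4.1 Learning with the Dyadic Kernel

Problem (2) is not convex. For the dyadic kernel and the truncated hinge loss, however, the rates above do not require its global minimum.

Let $\mathbf e_k$ be the $k$th unit vector. For an assignment $\kappa$ of labels to the dyadic cubes, put
$$
f^\kappa(x)=\mathbf e_{\kappa(\mathcal X)}+\sum_{v\ne\mathcal X}(\mathbf e_{\kappa(v)}-\mathbf e_{\kappa(v^-)})I\{x\in v\}.
$$
The sum telescopes to $f^\kappa(x)=\mathbf e_{\kappa(v(x))}$, where $v(x)$ is the level-$J$ cube containing $x$. Since $g(1)=1$ and $g(-1)=0$, the loss of $f^\kappa$ is the weighted 0–1 loss. Also, a scalar function $\sum_v\alpha_vI\{x\in v\}$ has squared norm at most $(J+1)\sum_v\alpha_v^2$. The objective (2) at $f^\kappa$ is therefore at most
$$
Q(\kappa)=\frac1n\sum_i\pi_{y_i}I\{\kappa(v(x_i))\ne y_i\}+\lambda(J+1)\big[1+2\#\{v:\kappa(v)\ne\kappa(v^-)\}\big]. \tag{4}
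$$

The recursion of Sankoff (1975) minimizes $Q$ exactly. Similar recursions are used for dyadic decision trees (Blanchard et al., 2007).

**Algorithm 1:**

1. At each occupied cube $v$ of level $J$, set $F_v(k)=n^{-1}\sum_{i:x_i\in v}\pi_{y_i}I\{y_i\ne k\}$.
2. Moving toward the root, set $F_v(k)=\sum_{v'}\min\{F_{v'}(k),\ \min_lF_{v'}(l)+2\lambda(J+1)\}$, where $v'$ runs over the occupied children of $v$.
3. Give the root a label minimizing $F_{\mathcal X}$ and backtrack. Empty cubes inherit the label of their parent.

There are at most $n(J+1)$ occupied cubes. Once they are listed, each weight costs $O(nK\log n)$ operations, so the voting scheme with $M=n$ costs $O(n^2K\log n)$.

Proposition 3 is proved by bounding $EQ(\kappa)$ for a labeling that does not depend on the data. By Remark 1, Theorem 4 therefore holds for the output of Algorithm 1. It continues to hold after any further steps that decrease (2), such as difference-convex iterations.

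### 4.2 Parameter Tuning

The exponents $b$ and $\beta$ need not be known. Compute $\hat p^{(j)}$ with $\lambda=2^{-j}$ for $j=0,\dots,J$, and apply the minimum distance method of Devroye and Lugosi (2001) to an independent tuning set $(\tilde x_i,\tilde y_i)$ of size $n$. Specifically, let $t_{ll'}(x,k)=\operatorname{sign}\{\hat p_k^{(l)}(x)-\hat p_k^{(l')}(x)\}$, and let $\hat\jmath$ minimize
$$
W_j=\max_{l,l'}\Big|\frac1n\sum_i\Big\{t_{ll'}(\tilde x_i,\tilde y_i)-\sum_k\hat p_k^{(j)}(\tilde x_i)\,t_{ll'}(\tilde x_i,k)\Big\}\Big| .
$$

**Proposition 4.** *With a universal constant $C$,*
$$
E\|\hat p^{(\hat\jmath)}(X)-p(X)\|_1\le3\min_jE\|\hat p^{(j)}(X)-p(X)\|_1+C\sqrt{\log(J+2)/n}.
$$

Whenever the bounds in Theorems 3 and 4 are nontrivial, the prescribed $\lambda$ lies in $[1/n,1]$. Rounding it down to a power of two changes only the constants. The tuned estimator thus attains the square roots of those bounds in expected 1-norm error.

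## 5 Conclusion

Probability recovery from weighted truncated-loss classifiers satisfies a distribution-free oracle inequality, and the resulting rates are optimal in the sample size and the number of classes up to logarithms. The exponential grid can be replaced by $n$ random weights. With a dyadic kernel, the nonconvex optimization can be replaced by a polynomial-time recursion.

Our results concern the error averaged over $X$, convex base losses and penalized intercepts. They do not establish convergence at each fixed $x$, and they do not cover the direct scheme of WZL. We have not optimized the logarithmic factors, and we do not know whether a Gaussian kernel attains the Hölder rate in this scheme. Smoothness $\beta>1$ and numerical comparisons are left for future work.

## Appendix

The constant $C$ may change from line to line.

**Proof of Proposition 1.** Write $w_k=\pi_kp_k(x)$, $w^*=w_{k^*}$ and $m=m_\pi(p(x))\le w^*$. Let $j$ maximize $f_j(x)$, and put $u=u_j(f,x)\ge0$. Every other margin is at most $-u$, so
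$$
G:=\sum_kw_kg(u_k(f,x))\le w_jg(u)+\sum_{k\ne j}w_kg(-u).
$$

Suppose first that $u\le|s|$. Since $g(u)\ge g(-u)$, the right side is at most $w^*g(u)+(K-1)(w^*-m)g(-u)$. Concavity gives $g(u)\le2g(0)-g(-u)$. After this substitution the bound is affine in $g(-u)\in[0,g(0)]$. Evaluating at the endpoints and using $g(0)\le1/K\le1/3$, we get
$$
G\le g(0)\max\{2w^*,\ Kw^*-(K-1)m\}\le w^*-m/3 .
$$

Now suppose that $u>|s|$. Then $G=w_jg(u)\le w^*$, and $G\le w^*-m$ if $j\ne k^*$. If $j=k^*$ and $u\le|s|+3\eta$, then
$$
g(u)\le g(|s|)+3L\eta\le2g(0)+1/6\le5/6,
$$
so $G\le w^*-m/6$. ∎

The next lemma uses the perceptron covering argument of Zhang (2002). Lei et al. (2019) use such covers to obtain logarithmic dependence on the number of classes.

**Lemma 1.** *For any set of at most $2n$ points and any $r,\gamma>0$, there is a set $\mathcal C(r,\gamma)\subset\mathcal H^K$ with $\log|\mathcal C(r,\gamma)|\le4r\Lambda/\gamma^2$ and the following property. For each $f$ with $\|f\|^2\le r$, some $\tilde f\in\mathcal C(r,\gamma)$ satisfies $|u_y(f,x)-u_y(\tilde f,x)|\le\gamma$ at all these points and for all $y$. The set does not depend on the order of the points.*

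*Proof.* Consider the elements $\varphi=(\mathbf e_j-\mathbf e_k)R(x,\cdot)$ with $j\ne k$ and $x$ among the given points. They satisfy $\|\varphi\|^2\le2$ and $\langle f,\varphi\rangle=f_j(x)-f_k(x)$.

Start from $\tilde f=0$. As long as some $\varphi$ has $\langle f-\tilde f,\varphi\rangle>\gamma$, add $\gamma\varphi/2$ to $\tilde f$. Each step reduces $\|f-\tilde f\|^2$ by at least $\gamma^2/2$, so there are at most $2r/\gamma^2$ steps. At termination all pairwise differences, and hence all margins, agree to within $\gamma$.

Let $\mathcal C(r,\gamma)$ consist of all sums of at most $2r/\gamma^2$ terms $\gamma\varphi/2$. It has at most $(2nK^2)^{2r/\gamma^2}$ elements, and $2nK^2\le(nK)^2$. ∎

**Proof of Theorem 1.** Drop $\pi$ from the notation. Write $k^*(x)$, $m(x)$ and $V(x)$ for $\phi_\pi$, $m_\pi$ and $V_\pi$ evaluated at $p(x)$, and let $m_i=m(x_i)$ and $V_i=V(x_i)$. Put
$$
U_f(x)=u_{k^*(x)}(f,x),\qquad
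\Gamma_f(x,y)=\pi_y\big[I\{y=k^*(x)\}-g(u_y(f,x))\big].
$$
The conditional mean of $\Gamma_f$ given $x$ is $\bar\Gamma_f(x)$. Moreover, $\Gamma_f$ differs from the loss in (2) by a term free of $f$. Comparison of $\hat f$ with an arbitrary fixed $f$ therefore gives
$$
E\Big[\frac1n\sum_i\Gamma_{\hat f}(x_i,y_i)+\lambda\|\hat f\|^2\Big]\le a_\pi(\lambda). \tag{5}
$$
If $U_f(x)\ge|s|$, then $u_y(f,x)\le s$ for every $y\ne k^*(x)$. Consequently
$$
U_f(x)\ge|s|\quad\Longrightarrow\quad\Gamma_f(x,y)\ge0\ \text{ for every }y. \tag{6}
$$

*Step 1: the noise on a fixed set of observations.* Condition on $x_1,\dots,x_n$. For $S\subset\{1,\dots,n\}$ and an integer $r\ge1$, let
$$
G_{S,r}=\sup_{\|f\|^2\le r}\sum_{i\in S}\{\bar\Gamma_f(x_i)-\Gamma_f(x_i,y_i)\},\qquad
Z=\sup_{\|f\|^2\le r}\sum_{i\in S}\epsilon_i\Gamma_f(x_i,y_i),
$$
where the $\epsilon_i$ are independent random signs. Symmetrization gives $Ee^{\theta G_{S,r}}\le Ee^{2\theta Z}$ for $\theta>0$.

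Condition also on the labels, and put $\sigma^2=\sum_{i\in S}\pi_{y_i}^2$. The vectors $(\Gamma_f(x_i,y_i))_{i\in S}$ form a set of Euclidean diameter at most $\sigma$. By Lemma 1, its log covering number at radius $t$ is at most $4r\Lambda L^2\sigma^2/t^2$. Dudley's chaining bound, stopped at radius $\sigma/\sqrt n$, gives
$$
E_\epsilon Z\le C\Big\{\sigma+\int_{\sigma/\sqrt n}^\sigma\frac{L\sigma\sqrt{r\Lambda}}t\,dt\Big\}\le C_1\sigma\sqrt{r\Lambda^3},
$$
where $C_1$ depends only on $L$.

Changing $\epsilon_i$ changes $Z$ by at most $2\pi_{y_i}$. The exponential form of the bounded differences inequality (Boucheron, Lugosi and Massart, 2013) yields
$$
E_\epsilon e^{2\theta Z}\le\exp(2\theta E_\epsilon Z+2\theta^2\sigma^2)\le\exp(C_1^2r\Lambda^3+3\theta^2\sigma^2).
$$
Now average over the labels, using $e^t\le1+2t$ on $[0,1]$. If $3\theta^2\le1$, then
$$
Ee^{\theta G_{S,r}}\le\exp\Big(C_1^2r\Lambda^3+6\theta^2\sum_{i\in S}V_i\Big). \tag{7}
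$$

*Step 2: only a few sets matter.* Let $\mathcal S_r$ be the family of sets $\{i:U_{\tilde f}(x_i)\le|s|+2\eta\}$ with $\tilde f\in\mathcal C(r,\eta)$. It does not depend on the labels. Put $C_2=C_1^2+4/\eta^2+1$, $C_0=144C_2$ and
$$
\theta=\frac{2C_2\Lambda^3}{n\lambda}=\frac\delta{72},\qquad
\Xi=\sup_{r\ge1,\ S\in\mathcal S_r}\Big\{G_{S,r}-\frac\delta{12}\sum_{i\in S}V_i-\frac{n\lambda r}2\Big\}.
$$
By (7) and Lemma 1, $Ee^{\theta\Xi}\le\sum_{r\ge1}e^{-r}\le1$. Hence $E\Xi\le0$.

Take $r=\lfloor\|\hat f\|^2\rfloor+1$, and let $S\in\mathcal S_r$ come from an approximant of $\hat f$. Then
$$
\{i:U_{\hat f}(x_i)\le|s|+\eta\}\subset S\subset\{i:U_{\hat f}(x_i)\le|s|+3\eta\}.
$$
Applying (6) outside $S$ and Proposition 1 inside $S$, we obtain
$$
\sum_{i=1}^n\Gamma_{\hat f}(x_i,y_i)\ge\sum_{i\in S}\frac{m_i}6-G_{S,r}
\ge\sum_{i\in S}\frac{2m_i-\delta V_i}{12}-\frac{n\lambda(\|\hat f\|^2+1)}2-\Xi .
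$$
Use $2m_i-\delta V_i\ge m_i-(\delta V_i-m_i)_+$, take expectations, and insert (5). This gives
$$
E\Big[\frac1n\sum_im_iI\{U_{\hat f}(x_i)\le\eta\}+6\lambda\|\hat f\|^2\Big]
\le12a_\pi(\lambda)+6\lambda+E(\delta V(X)-m(X))_+ . \tag{8}
$$

*Step 3: passage to a test point.* This is a weighted version of the double-sample argument for margins (Bartlett, 1998). Let $x_1',\dots,x_n'$ be an independent copy of the inputs. Construct $\mathcal C(r,\eta/2)$ on all $2n$ points. For $\tilde f$ in this set, put
$$
\chi_{\tilde f}(x)=m(x)I\{U_{\tilde f}(x)\le\eta/2\}\in[0,1].
$$

Exchanging $x_i$ and $x_i'$ changes neither the cover nor the joint law. For $\chi,\chi'\in[0,1]$, the average of $\exp\{(\chi'-3\chi)/2\}$ over the two orders is
$$
\cosh(\chi'-\chi)\,e^{-(\chi+\chi')/2}\le\exp\big\{(\chi'-\chi)^2/2-(\chi+\chi')/2\big\}\le1 .
$$
Averaging over independent exchanges and summing over the covers shows that
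$$
\Xi'=\sup_{r\ge1,\ \tilde f\in\mathcal C(r,\eta/2)}\Big\{\sum_i[\chi_{\tilde f}(x_i')-3\chi_{\tilde f}(x_i)]-\frac{34r\Lambda}{\eta^2}\Big\}
$$
satisfies $Ee^{\Xi'/2}\le\sum_re^{-r}\le1$. Hence $E\Xi'\le0$.

On the $2n$ points, an approximant $\tilde f$ of $\hat f$ satisfies $mI\{U_{\hat f}\le0\}\le\chi_{\tilde f}\le mI\{U_{\hat f}\le\eta\}$. Also, $\delta\le1/2$ implies $34\Lambda/\eta^2\le n\lambda$. It follows that
$$
E[m(X)I\{U_{\hat f}(X)\le0\}]\le3E\Big[\frac1n\sum_im_iI\{U_{\hat f}(x_i)\le\eta\}\Big]+\lambda(E\|\hat f\|^2+1).
$$
Since $\hat\phi(x)\ne k^*(x)$ implies $U_{\hat f}(x)\le0$, the theorem follows from (8). ∎

**Proof of Proposition 2.** The functions $m_\pi$ and $V_\pi$ are continuous. At any fixed point of $A_K$, the label $\phi_\pi$ is almost surely locally constant. By a limiting argument we may therefore assume that $p$ and $q$ have positive entries.

The variables $T_k=\xi_k/p_k$ are independent exponentials with rates $p_k$, and $w_k=\pi_kp_k=c/T_k$. The smallest of them is $T_k$ with probability $p_k$. This is the first statement of (a).

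Let $j$ and $k$ be the indices of the smallest and second smallest, and let $\tau_1<\tau_2$ be their values. The joint density of $(j,k,\tau_1,\tau_2)$ is
$$
p_jp_k\exp\{-p_j\tau_1-(1-p_j)\tau_2\}\le p_jp_ke^{-\tau_1}. \tag{9}
$$
Given these quantities, the variables $\xi_l-p_l\tau_2$, $l\ne j,k$, are independent standard exponentials.

*Part (b).* We have $Km_\pi(p)=Kc\,m_0$, where $m_0=1/\tau_1-1/\tau_2$. For $z<1$, the event $Kc\le z$ requires $\xi_l\le z/K$ for some $l$. The conditional probability that this happens for some $l\ne j,k$ is at most $z$. For $l\in\{j,k\}$ it requires $p_l\le z/(K\tau_1)$, and such classes have total probability at most $z/\tau_1$.

By (9), the density of $(\tau_1,\tau_2)$ restricted to $\{Kc\le z\}$ is thus at most $z(1+2/\tau_1)e^{-\tau_1}$. Conditioning only on $(j,\tau_1)$ shows in the same way that the restricted density of $\tau_1$ is at most $z(1+1/\tau_1)e^{-\tau_1}$. Both bounds also hold for $z=1$.

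Suppose that $m_0\le t$. If $\tau_2\le2\tau_1$, then $\tau_2-\tau_1\le2t\tau_1^2$. Otherwise $2t\tau_1\ge1$. Hence, for all $t>0$ and $0<z\le1$,
$$
P(m_0\le t,\ Kc\le z)\le2tz\int_0^\infty\{(\tau^2+2\tau)+(\tau+1)\}e^{-\tau}d\tau=12tz .
$$
For $t\le1$, put $N=\lceil\log_2(1/t)\rceil$. Since $P(Kc\le z)\le z$,
$$
P(Kc\,m_0\le t)\le2^{-N}+\sum_{i=0}^{N-1}P(Kc\le2^{-i},\ m_0\le2^{i+1}t)\le t+24Nt .
$$

*Part (c).* Put
$$
H=\sum_{l\ne j,k}\min\Big\{1,\frac1{K\xi_l}\Big\}\frac{p_l\tau_2}{\xi_l}.
$$
Given $(j,k,\tau_1,\tau_2)$, the terms are independent and lie in $[0,1]$. Each has conditional mean at most
$$
\int_0^\infty\frac{p_l\tau_2}{K(p_l\tau_2+t)^2}\,dt=\frac1K .
$$
The conditional mean of $e^H$ is therefore at most $e^{e-1}$.

We have $\pi_l\le\min\{1,1/(K\xi_l)\}$ and $w_l/w_k=p_l\tau_2/\xi_l$. With $m=w_j-w_k$, this gives $V=\sum_l\pi_lw_l\le m+w_k(2+H)$. Put $v=m/w_k=\tau_2/\tau_1-1$. Since $\delta\le1/2$ and $Kw_k\le1/\tau_1$,
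$$
K(\delta V-m)_+\le\frac\delta{\tau_1}\Big(2+H-\frac v{2\delta}\Big)_+ .
$$
By the inequality $y_+\le e^{y-1}$, the conditional mean of the right side is at most $\delta\tau_1^{-1}e^ee^{-v/(2\delta)}$. By (9), the density of $(\tau_1,v)$ is at most $\tau_1e^{-\tau_1}$. Integration gives $2e^e\delta^2\le31\delta^2$.

*Part (d) and the rest of (a).* Put $\Delta=p-q$ and $p^t=q+t\Delta$. The function $F(t)=\max_k\pi_kp_k^t$ is convex and piecewise linear on $[0,1]$. Almost surely, the random quantity in (d) equals $F(1)-F(0)-F'(0+)$. This is the sum, over the kinks $t\in(0,1)$, of $1-t$ times the jump in slope.

At a kink between classes $j$ and $k$, there is a $\tau>0$ with $\xi_j=\tau p_j^t$, $\xi_k=\tau p_k^t$, and $\xi_l\ge\tau p_l^t$ for all other $l$. The number
$$
b_{jk}=p_j^t\Delta_k-p_k^t\Delta_j=q_j\Delta_k-q_k\Delta_j
$$
does not depend on $t$. If $b_{jk}=0$, such a kink has probability zero. Otherwise the map $(\tau,t)\mapsto(\xi_j,\xi_k)$ is injective with Jacobian $\tau|b_{jk}|$, so the kink has density $|b_{jk}|\tau e^{-\tau}$ in $(\tau,t)$. The expected number of kinks is thus at most $\sum_{j<k}|b_{jk}|\le\|\Delta\|_1$. This completes (a).

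The jump in slope is $c|b_{jk}|/(\tau p_j^tp_k^t)$, and $c\le\min\{1/K,\tau p_j^t,\tau p_k^t\}$. After integration over $\tau$, the expectation in (d) is at most
$$
\int_0^1(1-t)\sum_{j<k}\frac{b_{jk}^2}{p_j^tp_k^t}\min\{1/K,p_j^t,p_k^t\}\,dt
\le\frac2K\int_0^1\sum_j\frac{(1-t)\Delta_j^2}{\max(p_j^t,1/K)}\,dt .
$$
Here we used $b_{jk}^2\le2(p_j^t\Delta_k)^2+2(p_k^t\Delta_j)^2$. Finally, $\max(p_j^t,1/K)\ge(1-t)\max(q_j,1/K)$, so the last expression is at most $2D(p,q)/K$. ∎

**Proof of Theorem 2.** If $\delta>1/2$, then $\rho\ge1/(4C_0^2)$ and the bound is trivial. Assume that $\delta\le1/2$.

Fix the training sample and a point $x$. Let $\mathcal E$ be the event $\{\hat\phi_\pi(x)\ne\phi_\pi(p(x))\}$, and define
$$
\bar p_k(x)=\nu\{\hat\phi_\pi(x)=k\},\qquad
\zeta(x)=\nu(\mathcal E),\qquad
r(x)=K\int_{\mathcal E}m_\pi(p(x))\,d\nu .
$$
The votes are conditionally independent with mean $\bar p(x)$. Hence $E\|\hat p-\bar p\|_1^2\le KE\|\hat p-\bar p\|_2^2\le K/M$. By Proposition 2(a), $\|\bar p(x)-p(x)\|_1\le2\zeta(x)$.

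By Proposition 2(b) and Markov's inequality,
$$
\zeta\le Ct\log(e/t)+r/t\qquad(0<t\le1).
$$
Let $\psi(r)=r\log(e+1/r)$, with $\psi(0)=0$. For $0<r\le1$, the choice $t^2=r/\log(e+1/r)$ gives $\zeta^2\le C\psi(r)$. The same bound is immediate for $r>1$, and it follows for $r=0$ by letting $t\to0$.

Integrating Theorem 1 over $\nu$ and applying Proposition 2(c), we get
$$
Er(X)\le36K\bar a(\lambda)+19K\lambda+93\delta^2\le C\rho .
$$
The function $\psi$ is concave and increasing, so Jensen's inequality gives $E\zeta(X)^2\le C\psi(\rho)$. This proves the oracle inequality.

For consistency, note that the function $x\mapsto t\,\mathbf e_{\phi_\pi(p(x))}$ has excess risk tending to zero as $t\to\infty$. It can be approximated in $L_1(P_X)$ by elements of $\mathcal H^K$, and the loss is Lipschitz. Hence $a_\pi(\lambda)\to0$ as $\lambda\to0$ for every $\pi$. Since $a_\pi(\lambda)\le1$, dominated convergence gives $\bar a(\lambda)\to0$. ∎

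Both lower bounds use the following instance of Assouad's method.

**Lemma 2.** *Let $\mathcal X_1,\dots,\mathcal X_N$ be disjoint sets, each of $P_X$-probability $1/N$, and let $0\le\omega(x)\le\bar\omega\le1/2$. For signs $\sigma_{vl}$, with $v\le N$ and $l\le\lfloor K/2\rfloor$, define on $\mathcal X_v$*
$$
p_{2l-1}=\frac{1+\sigma_{vl}\omega}K,\qquad p_{2l}=\frac{1-\sigma_{vl}\omega}K,
$$
*with $p_K=1/K$ if $K$ is odd. If $16n\bar\omega^2\le NK$, then every estimator $\check p$ has $\max_\sigma E\|\check p(X)-p(X)\|_1\ge E\omega(X)/11$.*

*Proof.* Flip one sign $\sigma_{vl}$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence, we see that the two sample laws have Kullback–Leibler divergence at most
$$
\frac nN\cdot2\Big(\frac{2\bar\omega}K\Big)^2\cdot2K\le1 .
$$
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

For any estimate, the integrated errors in coordinate $2l$ over $\mathcal X_v$ under the two signs add up to at least $2E[\omega I_{\mathcal X_v}]/K$. The average of their expectations is therefore at least $(1-2^{-1/2})E[\omega I_{\mathcal X_v}]/K$. Average over the other signs, sum over $v$ and $l$, and use $\lfloor K/2\rfloor/K\ge1/3$. ∎

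**Proof of Theorem 3.** (a) The claim is trivial if $K\Lambda^3>n$. Otherwise $K\lambda\le1$ and $\rho\le(B+2)(K\Lambda^3/n)^{2b/(b+2)}$. Insert this in Theorem 2, using the monotonicity of $\psi$. The logarithm contributes at most $C\Lambda$, and $1+6b/(b+2)\le3$.

(b) Put
$$
\gamma=\tfrac12\{K/(32n)\}^{b/(b+2)},\qquad N=\lfloor\gamma^{-(2-b)/b}\rfloor .
$$
Let $X$ be uniform on $\{1,\dots,N\}$, and use the family of Lemma 2 with singleton cells and $\omega\equiv\gamma$. Since $16n\gamma^2/(NK)\le32n\gamma^{(2+b)/b}/K\le1$, the lemma gives the stated lower bound.

It remains to check that this family lies in $\mathcal P_b(6)$. For the given kernel, $f=\alpha_0+\sum_{v\le N}\alpha_vI\{x=v\}$ has $\|f\|^2\le2\sum_{v\ge0}\|\alpha_v\|_2^2$. Let $q$ be the uniform probability vector, so that $D(p(x),q)\le\gamma^2$ and $\|p(x)-q\|_1\le\gamma$.

The constant function $\mathbf e_{\phi_\pi(q)}$ and Proposition 2(d) give $K\bar a(\lambda)\le2\gamma^2+2K\lambda$. Modify this function to equal $\mathbf e_{\phi_\pi(p(x))}$ at each $x\le N$. The new function has zero excess risk, and by Proposition 2(a) its expected squared norm is at most $2+4N\gamma$. With $\mu=K\lambda\le1$, it follows that
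$$
K\bar a(\lambda)\le2\mu+4\min(\gamma^2,\mu N\gamma)\le2\mu+4\mu^bN^b\gamma^{2-b}\le6\mu^b .\qquad∎
$$

**Proof of Proposition 3.** Give each node $v$ of the subtree the label $\kappa(v)=\phi_\pi(q_v)$, and let all lower cubes inherit their labels. Take the expectation of (4) over the data and over $\pi\sim\nu$, and subtract the weighted Bayes risk.

By Proposition 2(d), the first term contributes at most $2ED(p(X),q(X))/K$. By Proposition 2(a), the expected number of label changes is at most $\sum_v\|q_v-q_{v^-}\|_1$. Since $Q(\kappa)$ bounds the objective (2) at the data-independent function $f^\kappa$, the result bounds $\bar a(\lambda)$. ∎

**Proof of Theorem 4.** The upper bound is trivial if $t_n>1$. Otherwise apply Proposition 3 to the complete tree of depth $j_0=\lceil\log_2(1/t_n)\rceil\le J$, with $q_v$ the value of $p$ at the center of $v$. Then $D(p(x),q(x))\le B^2t_n^{2\beta}$ and
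$$
\sum_v\|q_v-q_{v^-}\|_1\le\sqrt2B\sum_{j=1}^{j_0}2^{j(d-\beta)}\le C\Lambda t_n^{\beta-d}.
$$
Consequently
$$
\rho\le C\big\{t_n^{2\beta}+K\lambda\Lambda^2t_n^{\beta-d}+\Lambda^6/(n\lambda)^2\big\}=3Ct_n^{2\beta}.
$$
Theorem 2 gives the upper bound, because $1+10\beta/(2\beta+d)\le5$.

For the lower bound, let $X$ be uniform and put $N_0=\lceil(n/K)^{1/(2\beta+d)}\rceil$. Divide $\mathcal X$ into $N=N_0^d$ equal cubes. Let $\omega(x)=\gamma\,\mathrm{dist}(x)^\beta$, where $\gamma=\min(B,1)/4$ and $\mathrm{dist}(x)$ is the sup-norm distance from $x$ to the boundary of its cube.

For any signs in Lemma 2, $|p_k(x)-p_k(x')|\le2\gamma\|x-x'\|_\infty^\beta/K$. The family therefore lies in $\Sigma_\beta(B)$. With $\bar\omega=\gamma N_0^{-\beta}$ we have $16n\bar\omega^2\le NK$. By scaling, $E\omega(X)$ is a positive constant times $N_0^{-\beta}$. Lemma 2 completes the proof. ∎

**Lemma 3.** *If $\min_kp_k\ge c_0$, then $\|p-q\|_1\le C\|h(p)-h(q)\|_1$ for every $q\in A_K$, with $C$ depending only on $K$ and $c_0$.*

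*Proof.* Assume that $q\ne p$. The ratios $r_k=q_k/p_k$ lie in $[0,1/c_0]$ and have $p$-weighted mean 1, so $\max_kr_k-\min_kr_k\ge\|p-q\|_1$. Split the sorted ratios at their largest gap. This gives a nonempty proper set $S$ of classes with
$$
\max_{k\notin S}r_k\le(1-\tau)\min_{k\in S}r_k,\qquad\tau=\frac{c_0\|p-q\|_1}{K-1}\le\frac13 .
$$

A uniform point $\pi$ of $A_K$ is proportional to $(\xi_1,\dots,\xi_K)$. Put $w_k=\xi_kp_k$ and $T=\max_{k\in S}w_k/\max_{k\notin S}w_k$. Almost surely, $\phi_\pi(p)\in S$ exactly when $T>1$, whereas $\phi_\pi(q)\in S$ whenever $T>1-\tau$. Therefore
$$
\|h(p)-h(q)\|_1\ge P(1-\tau<T<1).
$$

Fix $j\in S$ and $k\notin S$. The last event occurs if $w_k\in[1/2,1]$, $w_j\in((1-\tau)w_k,w_k)$, and all other $w_l$ are below $1/3$. The $w_l$ are independent, with densities at least $e^{-1/c_0}$ on $[0,1]$. The probability is thus at least $\tau/C$. ∎

**Proof of Theorem 5.** Let $\nu_{\mathcal G}$ be the uniform law on $\mathcal G$, let $N=1/d_\pi$, and consider a vector $p$ with $\min_kp_k\ge c_0$.

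For $j\ne k$, the grid splits into at most $(N+1)^{K-2}$ lines in the direction $\mathbf e_j-\mathbf e_k$. Each line contains at most $1+tN/c_0$ points with $|\pi_jp_j-\pi_kp_k|\le t$. Since $|\mathcal G|\ge(N+1)^{K-1}/(K-1)!$,
$$
\nu_{\mathcal G}\{m_\pi(p)\le t\}\le C(t+d_\pi)\qquad(t\ge0). \tag{10}
$$

Each region $\{\pi:\phi_\pi(p)=k\}$ is convex. The number of integer points in a convex subset of $[0,N]^{K-1}$ differs from its volume by at most $CN^{K-2}$ (Davenport, 1951). Hence the grid fraction of this region is within $Cd_\pi$ of $h_k(p)$.

Define $\zeta(x)$ and $r(x)$ as in the proof of Theorem 2, with $\nu_{\mathcal G}$ in place of $\nu$. At any $x$ with $\min_kp_k(x)\ge c_0$, we then have
$$
\|\mathrm{prop}(x)-h(p(x))\|_1\le2\zeta(x)+Cd_\pi,\qquad
\zeta(x)\le C(t+d_\pi)+r(x)/t\quad(t>0).
$$
By the definition of $\tilde p$, $\|h(\tilde p)-h(p)\|_1\le2\|\mathrm{prop}-h(p)\|_1$. Optimizing over $t$ and applying Lemma 3 gives
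$$
\|\tilde p(x)-p(x)\|_1^2\le C\{r(x)+d_\pi^2\}. \tag{11}
$$

(a) We may assume that $\delta\le1/2$. Since $V_\pi\le1$, (10) bounds the grid average of $(\delta V_\pi-m_\pi)_+$ by $C\delta(\delta+d_\pi)$. Theorem 1 and (11) give the first claim.

For the second claim, suppose that $\phi_\pi(p)\ne\phi_\pi(q)$. Then
$$
m_\pi(p)\le\max_k\pi_kp_k-\pi_{\phi_\pi(q)}p_{\phi_\pi(q)}\le\|p-q\|_1 .
$$
By (10), the labels differ on a grid fraction at most $C(\|p-q\|_1+d_\pi)$. The grid average of the middle expression is thus at most $C(\|p-q\|_1^2+d_\pi^2)$. Use these bounds in place of Proposition 2(a) and (d) in the proofs of Proposition 3 and Theorem 4. Since $d_\pi\le n^{-1/3}\le t_n^\beta$, they give $\bar a_{\mathcal G}(\lambda)\le Ct_n^{2\beta}$, as required.

(b) We have $|a_\pi(\lambda)-a_{\pi'}(\lambda)|\le2\|\pi-\pi'\|_\infty$. The convergence $a_\pi(\lambda)\to0$ proved above is therefore uniform on $A_K$. Theorem 1 gives
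$$
Er(X)\le K\{36\bar a_{\mathcal G}(\lambda)+19\lambda+3\delta\}\to0 .
$$
By (11), the upper limit of the squared error is at most $4P\{\min_kp_k(X)<c_0\}$ for every $c_0>0$. Let $c_0\to0$. ∎

**Proof of Proposition 4.** Condition on the candidate estimators. For a vector-valued function $q$, put
$$
|q|_*=\max_{l,l'}\Big|E\sum_kq_k(X)\,t_{ll'}(X,k)\Big| .
$$
This seminorm is at most $E\|q(X)\|_1$, with equality when $q$ is the difference of two candidates.

Let $z=\max_j\big|W_j-|\hat p^{(j)}-p|_*\big|$. Hoeffding's inequality for $(J+1)^3$ bounded averages gives $Ez\le C\sqrt{\log(J+2)/n}$. For each $j$,
$$
E_X\|\hat p^{(\hat\jmath)}(X)-\hat p^{(j)}(X)\|_1\le|\hat p^{(\hat\jmath)}-p|_*+|\hat p^{(j)}-p|_*\le2|\hat p^{(j)}-p|_*+2z .
$$
The triangle inequality and expectation finish the proof. ∎

## References

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, **44** 525–536.

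Blanchard, G., Schäfer, C., Rozenholc, Y. and Müller, K.-R. (2007). Optimal dyadic decision trees. *Machine Learning*, **66** 209–241.

Bos, T. and Schmidt-Hieber, J. (2021). Convergence rates of deep ReLU networks for multiclass classification. arXiv:2108.00969.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, **2** 499–526.

Buchbinder, N., Naor, J. and Schwartz, R. (2013). Simplex partitioning via exponential clocks and the multiway cut problem. In *Proceedings of the 45th ACM Symposium on Theory of Computing*.

Davenport, H. (1951). On a principle of Lipschitz. *Journal of the London Mathematical Society*, **26** 179–183.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*.

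Lei, Y., Dogan, Ü., Zhou, D.-X. and Kloft, M. (2019). Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, **65** 2995–3021.

Li, M., Neykov, M. and Balakrishnan, S. (2021). Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.

Sankoff, D. (1975). Minimal mutation trees of sequences. *SIAM Journal on Applied Mathematics*, **28** 35–42.

Shen, X., Tseng, G., Zhang, X. and Wong, W. (2003). On ψ-learning. *Journal of the American Statistical Association*, **98** 724–734.

Shen, X. and Wang, L. (2007). Generalization error for multi-class margin classification. *Electronic Journal of Statistics*, **1** 307–330.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, **32** 135–166.

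Wang, J., Shen, X. and Liu, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika*, **95** 149–167.

Wang, X., Zhang, H. H. and Wu, Y. (2019). Multiclass probability estimation with support vector machines. *Journal of Computational and Graphical Statistics*, **28** 586–595.

Wu, Y. and Liu, Y. (2007). Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association*, **102** 974–983.

Wu, Y., Zhang, H. H. and Liu, Y. (2010). Robust model-free multiclass probability estimation. *Journal of the American Statistical Association*, **105** 424–436.

Xu, T. and Wang, J. (2012). An efficient model-free estimation of multiclass conditional probability. arXiv:1209.4951.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, **15** 109–144.

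Zeng, L. and Zhang, H. H. (2022). Linear algorithms for robust and scalable nonparametric multiclass probability estimation. arXiv:2205.12460.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, **2** 527–550.
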